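# One Identity for Causal Identification with General Control Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for a variable recovers causal effects when that variable satisfies ignorability and positivity. Puli and Ranganath's meta-identification theorem establishes both properties for general control functions, which are built from a treatment and an instrumental variable (IV). Their proof uses one argument for ignorability and a second, longer one for positivity. We prove the full theorem from a single identity. Once every variable but the IV is fixed, the treatment's distribution can be computed either from the reconstruction map or from the true treatment process. Equating the two answers gives ignorability, and it shows that the control function and the hidden variables have the same propensity score. Positivity is then a restatement of the strong IV assumption. The identity also gives a converse: with a general control function in hand, the observed distribution determines whether the IV is strong.

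## 1 Introduction

In observational data, a hidden confounder can drive both treatment and outcome. An instrumental variable (IV) moves the treatment without moving the confounder. Control function methods use an IV to build a new variable, and adjust for it as though it were the confounder [1].

Two things must hold for this adjustment to work. First, the treatment must be as good as random given the control function; this is *ignorability*. Second, every treatment value must remain possible given the control function; this is *positivity*. Puli and Ranganath [7, Theorem 1] derive both from three assumptions, called reconstruction, joint independence, and a strong IV. They obtain ignorability through a chain of conditional independences. They obtain positivity by expanding the treatment's conditional density as an integral over the IV and the hidden variables, simplifying that integral, and bounding it below.

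We show that the second argument can be removed. The treatment has two formulas, one in terms of the control function and one in terms of the hidden variables. Conditioning on both at once shows that

$$
\text{distribution of treatment given the control function}
\;=\;
\text{distribution of treatment given the hidden variables}.
$$

The strong IV assumption bounds the right side from below, and positivity asks for a lower bound on the left. The same conditioning step gives ignorability.

Section 2 states the theorem and explains the identity. Appendix A.1 contains the complete proof, which uses no result from [7].

**Related Work.** The theorem is due to Puli and Ranganath [7] and is restated in the survey of Wu et al. [9, Theorem 5.1]. We know of no proof of it other than the original.

The idea behind ignorability is not ours: given a suitable control, the treatment varies only through the IV. Besides [7], it appears in Imbens and Newey [4], for treatments that are monotonic in a scalar disturbance. It also appears in Heckman and Pinto [2, Lemma L-1], for the vector of a unit's responses to a discrete IV. Kasy [6] characterizes when control functions exist in continuous triangular systems.

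Our identity is modeled on the result of Rosenbaum and Rubin [8] that a balancing score determines the propensity score; Imai and van Dyk [3] extend propensity scores to general treatments. In [2, 4, 8], the control is by construction a function of the variables it stands in for. A general control function need not be. Our contribution is to observe that the two propensity scores agree anyway, and that this replaces the positivity argument.

### 1.1 Review of IVs and control functions

We use the model of [7]. The IV $\boldsymbol\epsilon$, the hidden confounder $\mathbf z$, and noise variables $\boldsymbol\delta,\boldsymbol\eta$ generate the treatment, the potential outcomes, and the observed outcome:

$$
\mathbf t=g(\mathbf z,\boldsymbol\epsilon,\boldsymbol\delta),\qquad
\mathbf y_t=m(t,\mathbf z,\boldsymbol\eta),\qquad
\mathbf y=m(\mathbf t,\mathbf z,\boldsymbol\eta). \tag{1}
$$

A control function $\hat{\mathbf z}$ is drawn from a conditional distribution $q(\hat{\mathbf z}\mid \mathbf t,\boldsymbol\epsilon)$. As in [7, Appendix A.3], the outcome noise $\boldsymbol\eta$ is independent of $(\mathbf z,\boldsymbol\delta,\boldsymbol\epsilon,\hat{\mathbf z})$. We write $q$ for the joint distribution of all the variables, $F'$ for its marginal on $(\mathbf t,\mathbf z,\boldsymbol\delta)$, and $\mathbf u=(\mathbf z,\boldsymbol\delta,\boldsymbol\eta)$ for the hidden variables.

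The expression $q(\mathbf y\mid \mathrm{do}(\mathbf t=t),\hat{\mathbf z})$ denotes the distribution of $\mathbf y_t$ given $\hat{\mathbf z}$. The causal effect is $\mathbb E[\mathbf y\mid\mathrm{do}(\mathbf t=t)]=\mathbb E[\mathbf y_t]$. As in [7], it is assumed to exist for each $t\in\operatorname{supp}(\mathbf t)$.

Densities of $\mathbf t$, and the phrase "a.e. $t$", refer to a fixed $\sigma$-finite measure $\mu$ on $\operatorname{supp}(\mathbf t)$. Counting measure covers discrete treatments and Lebesgue measure covers continuous ones. A conditional density of $\mathbf t$ is called a *propensity score*.

## 2 Causal Identification from One Identity

The following is the meta-identification theorem, with its assumptions and conclusions unchanged.

**Theorem 1 (Meta-identification; Puli and Ranganath [7]).** *In the model of Section 1.1, suppose:*

1. *(A1) **Reconstruction.** For some map $d$, $\mathbf t=d(\hat{\mathbf z},\boldsymbol\epsilon)$ almost surely.*
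2. *(A2) **Joint independence.** $\boldsymbol\epsilon\perp\!\!\!\perp(\mathbf z,\hat{\mathbf z},\boldsymbol\delta)$.*
3. *(A3) **Strong IV.** Each compact $B\subseteq\operatorname{supp}(\mathbf t)$ has a constant $c_B>0$ with $F'(\mathbf t=t\mid\mathbf z,\boldsymbol\delta)\ge c_B$ for a.e. $t\in B$.*

*Then, for a.e. $t\in\operatorname{supp}(\mathbf t)$, ignorability and positivity hold almost surely:*

$$
q(\mathbf y\mid\mathbf t=t,\hat{\mathbf z})=q(\mathbf y\mid\mathrm{do}(\mathbf t=t),\hat{\mathbf z}),
\qquad
q(\mathbf t=t\mid\hat{\mathbf z})>0. \tag{2}
$$

*Moreover, $q(\hat{\mathbf z},\mathbf t,\mathbf y)$ determines the causal effect at a.e. $t$:*

$$
\mathbb E_{\hat{\mathbf z}}\,\mathbb E[\mathbf y\mid\mathbf t=t,\hat{\mathbf z}]
=\mathbb E_{\hat{\mathbf z}}\,\mathbb E[\mathbf y\mid\mathrm{do}(\mathbf t=t),\hat{\mathbf z}]
=\mathbb E[\mathbf y\mid\mathrm{do}(\mathbf t=t)]. \tag{3}
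$$

A control function that satisfies A1 and A2 is called *general*. When $\hat{\mathbf z}$ is discrete, "almost surely" in (2) means at every value with $q(\hat z)>0$. The proof recovers the whole distribution of $\mathbf y_t$, so it covers quantile effects as well.

**Why does one identity suffice?** Hold $\hat{\mathbf z}$ and $\mathbf u$ fixed. By joint independence, the IV keeps its marginal distribution, and it is the only randomness left in the treatment. The formula $\mathbf t=d(\hat{\mathbf z},\boldsymbol\epsilon)$ shows that the treatment's distribution depends on $\hat{\mathbf z}$ alone. The formula $\mathbf t=g(\mathbf z,\boldsymbol\epsilon,\boldsymbol\delta)$ shows that the same distribution depends on $(\mathbf z,\boldsymbol\delta)$ alone. So, almost surely,

$$
\boxed{\;q(\mathbf t\mid\hat{\mathbf z})\;=\;q(\mathbf t\mid\hat{\mathbf z},\mathbf u)\;=\;F'(\mathbf t\mid\mathbf z,\boldsymbol\delta).\;} \tag{4}
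$$

The first equality says that, given $\hat{\mathbf z}$, the treatment is independent of the hidden variables. This gives ignorability. The equality of the two outer terms turns A3 into positivity.

As an example, take independent standard normals $\mathbf z,\boldsymbol\delta,\boldsymbol\epsilon$ and let $\mathbf t=\mathbf z+\boldsymbol\delta+\boldsymbol\epsilon$. Let $\hat{\mathbf z}$ consist of the residual $\mathbf t-\boldsymbol\epsilon$ and an independent coin flip. Neither $\hat{\mathbf z}$ nor $(\mathbf z,\boldsymbol\delta)$ determines the other, yet all three terms in (4) equal $\mathcal N(\mathbf z+\boldsymbol\delta,1)$.

### 2.1 Reading the strength of the IV from the control function

Assumption A3 concerns hidden variables. Because (4) is an equality, it also carries information from the control function back to them.

**Corollary 1.** *Suppose A1 and A2 hold.*

1. *A3 holds if and only if it holds with $q(\mathbf t=t\mid\hat{\mathbf z})$ in place of $F'(\mathbf t=t\mid\mathbf z,\boldsymbol\delta)$, with the same constants. In particular, $q(\hat{\mathbf z},\mathbf t)$ determines whether the IV is strong.*
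2. *Suppose either propensity score exists and is almost surely positive for a.e. $t$ in a Borel set $B\subseteq\operatorname{supp}(\mathbf t)$. Then (2) and (3) hold for a.e. $t\in B$.*

The proof is in Appendix A.2. Part 2 covers the extension to subsets of the support mentioned in a footnote of [7].

### 2.2 Comparison of the proof to existing work

The proof in [7, Appendix A.3] uses joint independence twice. It first extracts $\boldsymbol\epsilon\perp\!\!\!\perp\mathbf z\mid\hat{\mathbf z}$ and transfers this to the treatment and the potential outcomes. It then starts again from $\boldsymbol\epsilon\perp\!\!\!\perp\hat{\mathbf z}\mid\mathbf z,\boldsymbol\delta$. A five-line computation with an integral over $(z,\delta,\epsilon)$ leads to

$$
q(\mathbf t=t\mid\hat{\mathbf z})=\int F'(\mathbf t=t\mid z,\delta)\,q(z,\delta\mid\hat{\mathbf z})\,dz\,d\delta, \tag{5}
$$

and a further estimate bounds this mixture below.

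Identity (4) shows that there is nothing to mix: given $\hat{\mathbf z}$, almost all components in (5) are the same distribution. Our proof therefore uses joint independence once and needs neither the expansion nor the estimate. It also needs no densities for the IV or the hidden variables, and it never treats the point mass $q(\mathbf t\mid\mathbf z,\boldsymbol\epsilon,\boldsymbol\delta)$ as a density. The last step, averaging over $\hat{\mathbf z}$, is the standard adjustment argument and is common to both proofs.

## 3 Discussion and Future

A general control function need not recover the confounder, but it always recovers the propensity score of the hidden variables. The computation that shows this also proves the meta-identification theorem. Ensuring joint independence in the first place remains a separate problem, for which [7] gives structural conditions on the treatment process.

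**The role of reconstruction.** Our route to positivity uses A1, while (5) does not. This costs nothing in Theorem 1, which assumes A1, and it is what makes the converse in Corollary 1 possible.

To see this, let $\mathbf t=\mathbf z+\boldsymbol\epsilon$ with independent $\mathbf z\sim\mathcal N(0,1)$ and $\boldsymbol\epsilon\sim\mathcal U[0,1]$, and let $\hat{\mathbf z}$ be constant. Then A2 and positivity hold, but A1 fails. So does A3, because $\mathbf t$ lies in $[\mathbf z,\mathbf z+1]$. Since learned control functions reconstruct the treatment only approximately, an approximate form of (4) would be useful in practice.

## Broader Impact

Puli and Ranganath [7] suggest examining positivity within demographic groups to find those for which the IV is not strong. Corollary 1 supports this diagnostic: in a group where A1 and A2 hold, every failure of A3 is visible in the population distribution of $(\hat{\mathbf z},\mathbf t)$. The diagnostic does not verify A2, so passing it does not by itself validate an effect estimate.

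## A Theoretical Details and Proofs

**Notation.** Variables take values in Polish spaces, maps are Borel, and conditional distributions are regular. Two conditional distributions are almost surely equal if they agree almost surely on each Borel set, since countably many sets determine a distribution. Conditional densities are taken jointly measurable, so by Tonelli's theorem "for a.e. $t$" and "almost surely" can be read in either order.

Besides the tower rule, we use two textbook facts about conditioning [5, Chapter 6].

- *Substitution.* Given $\mathbf b=b$, the variable $h(\mathbf b,\mathbf a)$ is distributed as $h(b,\mathbf a)$ with $\mathbf a$ drawn from $q(\mathbf a\mid\mathbf b=b)$.
- *Symmetry of conditional independence.* $q(\mathbf a\mid\mathbf b,\mathbf c)=q(\mathbf a\mid\mathbf c)$ almost surely if and only if $q(\mathbf b\mid\mathbf a,\mathbf c)=q(\mathbf b\mid\mathbf c)$ almost surely.

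### A.1 Proof of Theorem 1

**The identity.** Let $\nu$ be the distribution of $\boldsymbol\epsilon$. By A2 and the independence of $\boldsymbol\eta$, the distribution of $\boldsymbol\epsilon$ given $(\hat{\mathbf z},\mathbf u)$ is also $\nu$. Apply substitution to the two formulas for $\mathbf t$, from A1 and from (1). For each Borel set $A$, almost surely,

$$
\nu\{e: d(\hat{\mathbf z},e)\in A\}
\;=\;q(\mathbf t\in A\mid\hat{\mathbf z},\mathbf u)\;=\;
\nu\{e: g(\mathbf z,e,\boldsymbol\delta)\in A\}.
$$

The left side shows that the middle term is a function of $\hat{\mathbf z}$, so by the tower rule it equals $q(\mathbf t\in A\mid\hat{\mathbf z})$. The right side shows that it is a function of $(\mathbf z,\boldsymbol\delta)$, so it also equals $F'(\mathbf t\in A\mid\mathbf z,\boldsymbol\delta)$. This proves (4).

**Ignorability.** By symmetry, the first equality in (4) gives $q(\mathbf u\mid\mathbf t,\hat{\mathbf z})=q(\mathbf u\mid\hat{\mathbf z})$. Substitution in $\mathbf y=m(\mathbf t,\mathbf z,\boldsymbol\eta)$ then gives

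$$
q(\mathbf y\mid\mathbf t=t,\hat{\mathbf z}=\hat z)=q(\mathbf y_t\mid\hat{\mathbf z}=\hat z)
\qquad\text{for $q$-almost every pair }(t,\hat z). \tag{6}
$$

**Positivity.** The outer terms of (4) are the same distribution, so A3 says that $q(\mathbf t=t\mid\hat{\mathbf z})\ge c_B>0$ a.e. on each compact $B$. Countably many compact sets cover $\operatorname{supp}(\mathbf t)$ up to a $\mu$-null set, so positivity holds. (In $\mathbb R^k$, intersect the support with closed balls. In a general Polish space, use that $\mu$ is $\sigma$-finite and finite measures are tight.)

**Recovering the causal effect.** The pairs at which (6) fails form a null set for the joint distribution $q(\mathbf t=t\mid\hat z)\,\mu(dt)\,q(d\hat z)$. By positivity, this set is also null for $\mu(dt)\,q(d\hat z)$. Hence, for a.e. $t$, equation (6) holds for almost every $\hat z$, which completes (2). For such $t$, averaging over $\hat{\mathbf z}$ gives

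$$
\mathbb E_{\hat{\mathbf z}}\,q(\mathbf y\mid\mathbf t=t,\hat{\mathbf z})
=\mathbb E_{\hat{\mathbf z}}\,q(\mathbf y_t\mid\hat{\mathbf z})
=q(\mathbf y_t).
$$

The left side is computed from $q(\hat{\mathbf z},\mathbf t,\mathbf y)$, and the argument applies to any version of the conditional distribution. Taking means gives (3). $\qquad\blacksquare$

### A.2 Proof of Corollary 1

The proofs of (4) and (6) did not use A3. By (4), if either propensity score exists, then so does the other, and they agree almost surely for a.e. $t$. This proves part 1. For part 2, apply the last step of Appendix A.1 with $\mu$ restricted to $B$. $\qquad\blacksquare$
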